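\documentclass[11pt,reqno]{amsart}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Random walk approach to conditional mode asymptotics]{A random walk proof of the Chernoff limit in conditional mode estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the theorem of Ota, Kato, and Hara that their quantile regression estimator of the conditional mode has a scaled Chernoff limit. The main observation is that the leading noise term of the objective function is, locally, exactly a time-changed symmetric random walk with i.i.d.\ steps. The rate of convergence follows from one global expansion, with no preliminary consistency argument. The required linearization of the regression quantiles is proved directly by convexity. The main tools are the inequalities of Doob and Bernstein and Donsker's theorem for i.i.d.\ sums. We obtain the full theorem, and need only three moments of the regressors instead of four.
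\end{abstract}

\maketitle

\section{Introduction}

Modal regression describes an outcome variable by its most likely value given the regressors. A density is largest where its quantile function is flattest, and so the conditional mode can be estimated by minimizing a difference quotient of a fitted conditional quantile function. Ota, Kato, and Hara \cite{OKH} developed this idea for the linear quantile regression of \cite{KB}. Their main theorem states that, with sample size $n$ and bandwidth $h$, the estimation error multiplied by $(nh^{2})^{1/3}$ converges in law to a multiple of Chernoff's random variable \cite{Chernoff}.

The proof in \cite{OKH} belongs to empirical process theory. It bounds the uniform covering numbers of four function classes and applies a maximal inequality from \cite{CCK} to each. It also imports the uniform $\sqrt{n}$-consistency of regression quantiles from \cite{ACF} and analyzes the optimality conditions of the underlying linear program. We are not aware of any other proof of the theorem.

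In this paper, we prove the theorem by classical means. After linearization, the noise in the objective function is a weighted count of uniform variables in a sliding window. An observation that crosses the boundary of the window at a given moment is as likely to be entering as leaving. Hence the count performs a symmetric random walk, and the regressors affect only the law of one step. This gives the Brownian limit, and it explains why regressors change only the scale of the limiting distribution. The proof uses no Vapnik--Chervonenkis (VC) theory, no chaining, no linear programming, and no earlier asymptotic result on quantile regression.

Several strands of earlier work are relevant. From \cite{OKH} we keep the general plan of linearizing and then passing to the limit in a rescaled maximization problem, as well as the reduction to uniform variables and the closing delta method. The idea that the two ends of a sliding window generate a Brownian motion goes back to Chernoff \cite{Chernoff}. In the absence of regressors, mode estimators based on shortest spacings and their limiting distributions were studied by Venter \cite{Venter}. General theories of cube root asymptotics are given in \cite{KP,SO}, and Section 3.1 of \cite{OKH} explains why they do not apply directly here. The Gaussian coupling for regression quantiles in \cite{Portnoy} assumes bounded regressors and a Cram\'er-type condition, neither of which is available to us. The later paper \cite{ZKR} treats a different, smoothed estimator whose limit is Gaussian.

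On the technical side, our individual devices are known, and the contribution is to show that they suffice. Combining a grid with Bernstein's inequality is the method of Bahadur \cite{Bahadur}; see \cite{KoP,GJ} for uniform representations of regression quantiles. Trapping a minimizer in a ball by monotonicity or convexity follows Jure\v{c}kov\'a \cite{Jureckova} and Hjort and Pollard \cite{HP}. The martingale in Lemma \ref{lem: increments} is a standard one \cite{SW}, and our dyadic bound on the noise is in the spirit of Lemma 4.1 of \cite{KP}. The random change of time is as in Section 17 of \cite{Billingsley}, and the last step is the usual argmax argument (Theorem 3.2.2 of \cite{vdVW}), which we write out.

Section \ref{sec: setup} recalls the model and the estimator. Section \ref{sec: limit} states the theorem and compares the two proofs, and Section \ref{sec: discussion} contains closing comments. The complete proof is in the Appendix.

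\section{Setup and estimator}
\label{sec: setup}

We work in the setting of \cite{OKH}. The data $(Y_{1},X_{1}),\dots,(Y_{n},X_{n})$ are independent copies of a pair $(Y,X) \in \R \times \R^{d}$, and $\mathcal{X}$ is the support of $X$. Given $X=x \in \mathcal{X}$, the outcome has distribution function $F(\cdot \mid x)$ and a continuous density $f(\cdot \mid x)$ with a unique maximizer $m(x)$. Its quantile function is linear in $x$:
\[
Q_{x}(\tau) = x^{T}\beta(\tau), \quad \tau \in (0,1).
\]
Wherever the density is positive, $Q_{x}$ has derivative
\[
s_{x}(\tau) = \frac{1}{f(Q_{x}(\tau) \mid x)}.
\]
Thus $\tau_{x} = F(m(x) \mid x)$ is the only minimizer of $s_{x}$, and $m(x) = Q_{x}(\tau_{x})$.

For each $\tau$, let $\hat{\beta}(\tau)$ be any minimizer over $b \in \R^{d}$ of the convex function
\[
L_{\tau}(b) = \frac{1}{n}\sum_{i=1}^{n} \rho_{\tau}(Y_{i}-X_{i}^{T}b), \quad \rho_{\tau}(y) = \{ \tau - I(y \le 0) \} y,
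\]
and put $\hat{Q}_{x}(\tau) = x^{T}\hat{\beta}(\tau)$. For a bandwidth $h=h_{n}>0$, define
\[
\Delta_{h} g(\tau) = \frac{g(\tau+h)-g(\tau-h)}{2h} \quad \text{and} \quad \hat{s}_{x} = \Delta_{h}\hat{Q}_{x}.
\]
Fix $\varepsilon \in (0,1/2)$. The estimator of the mode is $\hat{m}(x) = \hat{Q}_{x}(\hat{\tau}_{x})$, where $\hat{\tau}_{x} \in [\varepsilon,1-\varepsilon]$ satisfies
\begin{equation}
\hat{s}_{x}(\hat{\tau}_{x}) \le \inf_{\tau \in [\varepsilon,1-\varepsilon]} \hat{s}_{x}(\tau) + o_{\Prob}((nh^{2})^{-2/3}).
\label{eq: estimator}
\end{equation}
As usual, the estimators are taken to be measurable.

\section{Limiting distributions}
\label{sec: limit}

The conditions below are those of \cite{OKH}, except that (i) is weaker: fourth moments are assumed there.

\begin{assumption}
\label{as: main}
The model of Section \ref{sec: setup} holds, and there are constants $C,c>0$ for which the following are true.
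\begin{enumerate}
\item[(i)] $\E[\| X \|^{3}] < \infty$, where $\| \cdot \|$ is the Euclidean norm.
\item[(ii)] $\E[XX^{T}]$ is nonsingular.
\item[(iii)] For every $x \in \mathcal{X}$, the function $f(\cdot \mid x)$ is of class $C^{3}$ on $\R$, and its derivatives $f^{(j)}(\cdot \mid x)$ of orders $j=0,1,2,3$ are bounded in absolute value by $C$.
\item[(iv)] For every $x \in \mathcal{X}$, $f(\cdot \mid x) \ge c$ on $[Q_{x}(\varepsilon/2),Q_{x}(1-\varepsilon/2)]$.
\item[(v)] $nh^{8} \to 0$ and $nh^{5} \to \infty$.
\end{enumerate}
\end{assumption}

Write $B$ for a standard Brownian motion indexed by $\R$ with $B(0)=0$. Almost surely, $t \mapsto B(t)-t^{2}$ has exactly one maximizer $Z$ (Lemmas 2.5 and 2.6 of \cite{KP}), and the law of $Z$ is by definition Chernoff's distribution. Set
\[
J(\tau) = \E[f(X^{T}\beta(\tau) \mid X)XX^{T}].
\]
The following statement contains Theorem 1 of \cite{OKH}.

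\begin{theorem}[Limiting distributions]
\label{thm: main}
Let Assumption \ref{as: main} hold, and let $x \in \mathcal{X}$ satisfy $f^{(2)}(m(x) \mid x)<0$ and $\tau_{x} \in (\varepsilon,1-\varepsilon)$. Define positive constants $\sigma_{x}$ and $v_{x}$ by
\[
\sigma_{x}^{2} = \frac{1}{2}\E[(x^{T}J(\tau_{x})^{-1}X)^{2}], \quad v_{x} = \frac{s_{x}''(\tau_{x})}{2} = -\frac{f^{(2)}(m(x) \mid x)}{2f(m(x) \mid x)^{4}}.
\]
Then, as $n \to \infty$,
\begin{align}
(nh^{2})^{1/3}(\hat{\tau}_{x}-\tau_{x}) &\stackrel{d}{\to} (\sigma_{x}/v_{x})^{2/3}Z, \label{eq: first} \\
(nh^{2})^{1/3}(\hat{m}(x)-m(x)) &\stackrel{d}{\to} s_{x}(\tau_{x})(\sigma_{x}/v_{x})^{2/3}Z. \label{eq: second}
\end{align}
\end{theorem}

\begin{remark}[Role of the bandwidth conditions]
The two halves of Condition (v) have separate jobs. The condition $nh^{8} \to 0$ makes the errors in Step 1 of the proof negligible; in particular, an error of $n^{-5/8}$ in $\hat{\beta}(\tau)$ is harmless. The condition $nh^{5} \to \infty$ says that the window is much wider than the distance it slides. No observation can then both enter and leave, which is why the walk in Step 3 has independent steps.
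\end{remark}

\begin{remark}[Case with no regressors]
When $X=1$, the walk in Step 3 is a constant multiple of the simple symmetric random walk.
\end{remark}

Besides the random walk, two choices shorten the proof. First, we freeze $J(\tau)$ at $\tau_{x}$ over the whole parameter range, and not merely near $\tau_{x}$. In the local coordinate $t=(nh^{2})^{1/3}(\tau-\tau_{x})$, all errors then total $o_{\Prob}(1)(1+|t|)$ and the noise is $O_{\Prob}(1)(1+|t|)$, while the drift is of order $t^{2}$. The rate of convergence follows at once. Second, we never evaluate the quantile regression score at $\hat{\beta}(\tau)$. We only check that a subgradient of $L_{\tau}$ points outward on a small sphere around the proposed linear approximation. This requires neither a preliminary rate for $\hat{\beta}(\tau)$ nor an approximate first order condition. Table \ref{table: comparison} lists what replaces each part of the original argument.

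\begin{table}[ht]
\small
\begin{tabular}{|p{0.2\textwidth}|p{0.43\textwidth}|p{0.26\textwidth}|} \hline
Task & Proof in \cite{OKH} & Present proof \\ \hline \hline
Oscillation of the score & VC covering numbers and the maximal inequality of \cite{CCK} & Bernstein's inequality on one finite grid \\ \hline
Passing from the score to $\hat{\beta}(\tau)$ & Theorem 3 of \cite{ACF}, the Karush--Kuhn--Tucker conditions, and a general position argument & One subgradient inequality \\ \hline
Consistency and rate of $\hat{\tau}_{x}$ & Two more function classes, a consistency theorem, and an adapted rate theorem & Doob's inequality \\ \hline
Brownian limit & Covariance calculation, Lindeberg condition, and equicontinuity through a fourth class & Donsker's theorem for i.i.d.\ sums \\ \hline
\end{tabular}
\medskip
\caption{Ingredients of the two proofs.}
\label{table: comparison}
\end{table}

\section{Discussion}
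\label{sec: discussion}

We have reduced the limit theorem of \cite{OKH} to the invariance principle for a single scalar random walk. The dimension of the regressor vector matters only for the size of the grid in Lemma \ref{lem: Bahadur}. The remainder $n^{-5/8}$ in that lemma is cruder than the $o_{\Prob}(n^{-3/4}\log n)$ obtained in \cite{OKH} under fourth moments, but it is enough for every bandwidth allowed by the theorem. We have not revisited the multivariate extension or the inference procedures of \cite{OKH}.

\appendix

\section{Proofs}

\subsection{Preliminaries}

Put $\cT = [\varepsilon/2,1-\varepsilon/2]$, and let $n$ be so large that $h<\varepsilon/2$. The symbol $\lesssim$ denotes an inequality up to a constant that depends only on the model, $x$, and $\varepsilon$. We use three textbook results, which can be found in \cite{Billingsley,SW}.

\begin{itemize}
\item \emph{Doob's inequality.} A right-continuous square integrable martingale $(\xi_{u})$ satisfies $\E[\sup_{u \le \ell}\xi_{u}^{2}] \le 4\E[\xi_{\ell}^{2}]$.
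\item \emph{Bernstein's inequality.} If $\xi_{1},\dots,\xi_{n}$ are i.i.d.\ with $|\xi_{1}| \le K$ and $\E[\xi_{1}^{2}] \le \varsigma^{2}$, then for $y>0$,
\[
\Prob \Big( \Big| \frac{1}{n}\sum_{i=1}^{n}\xi_{i} - \E[\xi_{1}] \Big| > y \Big) \le 2\exp \Big( -\frac{ny^{2}}{2\varsigma^{2}+2Ky} \Big).
\]
\item \emph{Donsker's theorem.} Let $\Gamma$ be the linearly interpolated partial sum process of an i.i.d.\ sequence with mean zero and variance $\varsigma^{2}<\infty$. Then, for every $K>0$, $k^{-1/2}\Gamma(k\,\cdot) \stackrel{d}{\to} \varsigma B$ in $C[0,K]$ as $k \to \infty$.
\end{itemize}

We first record what Assumption \ref{as: main} gives. By (iii), (iv), and the inverse function theorem, $Q_{z}$ is of class $C^{4}$ on $\cT$ with $0<Q_{z}' \le 1/c$ for every $z \in \mathcal{X}$. In particular $x \neq 0$, so that $\sigma_{x}>0$. Since $\mathcal{X}$ spans $\R^{d}$, the function $\beta$ is bounded on $\cT$. By (ii) and (iv), the eigenvalues of $J(\tau)$ are bounded below on $\cT$ by some $\lambda>0$. Each map $\tau \mapsto f(Q_{z}(\tau) \mid z)$ is $(C/c)$-Lipschitz on $\cT$. Hence $J$ is Lipschitz, and $J^{-1}$ is bounded and Lipschitz, on $\cT$.

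The variables $U_{i}=F(Y_{i} \mid X_{i})$ are i.i.d.\ uniform on $(0,1)$ and independent of the regressors. By (iv), $I(Y_{i} \le X_{i}^{T}\beta(\tau)) = I(U_{i} \le \tau)$ for all $\tau \in \cT$. Define
\[
S(\tau) = \frac{1}{n}\sum_{i=1}^{n} \{ \tau - I(U_{i} \le \tau) \} X_{i}, \quad \tau \in [0,1].
\]

\begin{lemma}[Increments of $S$]
\label{lem: increments}
For every closed interval $A \subset [0,1-\varepsilon/2]$ of length $\ell$,
\[
\E \Big[ \sup_{\tau,\tau' \in A} \| S(\tau)-S(\tau') \|^{2} \Big] \lesssim \frac{\ell}{n}.
\]
In particular, since $S(0)=0$, we have $\sup_{\tau \in \cT} \| S(\tau) \| = O_{\Prob}(n^{-1/2})$.
\end{lemma}

\begin{proof}
Shifting all the $U_{i}$ by a constant modulo one preserves their law, so we may take $A=[0,\ell]$. Since $\Prob(U_{i}>u' \mid U_{i}>u) = (1-u')/(1-u)$ for $u \le u'<1$, the process
\[
\frac{S(u)}{1-u} = \frac{1}{n}\sum_{i=1}^{n} \Big\{ \frac{I(U_{i}>u)}{1-u}-1 \Big\} X_{i}
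\]
is a martingale. Doob's inequality, applied to each coordinate, gives
\[
\E \Big[ \sup_{u \le \ell} \| S(u) \|^{2} \Big] \le \frac{4\E[\| S(\ell) \|^{2}]}{(1-\ell)^{2}} = \frac{4\ell\, \E[\| X \|^{2}]}{n(1-\ell)} \lesssim \frac{\ell}{n}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm: main}}

The next lemma is all that we need to know about $\hat{\beta}(\tau)$. It is proved after the theorem.

\begin{lemma}[A crude Bahadur representation]
\label{lem: Bahadur}
Under Assumption \ref{as: main}, with probability tending to one,
\[
\| \hat{\beta}(\tau)-\beta(\tau)-J(\tau)^{-1}S(\tau) \| \le n^{-5/8} \quad \text{for all } \tau \in \cT.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Write $a=(nh^{2})^{1/3}$, $\hat{t}=a(\hat{\tau}_{x}-\tau_{x})$, and $w=J(\tau_{x})^{-1}x$. For $t$ in the interval $\cI_{n} = \{ t : \tau_{x}+t/a \in [\varepsilon,1-\varepsilon] \}$ and a function $g$ on $\cT$, put
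\[
\cD g(t) = a^{2} \{ \Delta_{h}g(\tau_{x}) - \Delta_{h}g(\tau_{x}+t/a) \}.
\]
The rescaled objective function is $M_{n}=\cD\hat{Q}_{x}$, and its leading noise term will be $W_{n}=\cD(w^{T}S)$. By (\ref{eq: estimator}),
\begin{equation}
M_{n}(\hat{t}) \ge \sup_{t \in \cI_{n}} M_{n}(t) - o_{\Prob}(1).
\label{eq: optimality}
\end{equation}

\underline{Step 1} (A global expansion).
Write $\hat{Q}_{x}=Q_{x}+w^{T}S+R$. Because $J^{-1}$ is Lipschitz, Lemmas \ref{lem: increments} and \ref{lem: Bahadur} give
\begin{equation}
|R(\tau)| \le O_{\Prob}(1)\, (n^{-5/8}+n^{-1/2}|\tau-\tau_{x}|) \quad \text{uniformly in } \tau \in \cT.
\label{eq: remainder}
\end{equation}
The four points at which $\cD R(t)$ evaluates $R$ lie within $h+|t|/a$ of $\tau_{x}$. Therefore
\[
|\cD R(t)| \le O_{\Prob}(1)\, \frac{a^{2}}{h} \big\{ n^{-5/8}+n^{-1/2}(h+|t|/a) \big\} = O_{\Prob}(1) \big\{ (nh^{8})^{1/24}+(nh^{8})^{1/6}+a^{-1/2}|t| \big\}.
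\]

For the deterministic part, write $s_{x}(\tau)-s_{x}(\tau_{x}) = v(\tau)(\tau-\tau_{x})^{2}$ with $v(\tau_{x})=v_{x}$. The function $v$ is continuous and positive on $\cT$, since $\tau_{x}$ is the only minimizer of $s_{x}$ and $s_{x}''(\tau_{x})=2v_{x}>0$. Thus $\kappa = \min_{\cT} v > 0$. As $s_{x}$ is of class $C^{3}$, the derivative of $\Delta_{h}Q_{x}-s_{x}$ is $\Delta_{h}s_{x}-s_{x}' = O(h^{2})$ uniformly on $[\varepsilon,1-\varepsilon]$. Hence
\[
\cD Q_{x}(t) = -v(\tau_{x}+t/a)t^{2}+O(ah^{2})|t|, \quad \text{where } ah^{2}=(nh^{8})^{1/3} \to 0.
\]
Adding the three parts, we obtain
\begin{equation}
M_{n}(t) = W_{n}(t) - v(\tau_{x}+t/a)t^{2} + o_{\Prob}(1)(1+|t|) \quad \text{uniformly in } t \in \cI_{n}.
\label{eq: expansion}
\end{equation}

\underline{Step 2} (Tightness).
By definition, $W_{n}(t)$ is $a^{2}/(2h)$ times the difference of two increments of $w^{T}S$, taken from $\tau_{x} \pm h$ to $\tau_{x} \pm h+t/a$. So Lemma \ref{lem: increments} gives, for every $K>0$,
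\[
\E \Big[ \sup_{t \in \cI_{n},\, |t| \le K} W_{n}(t)^{2} \Big] \lesssim \frac{a^{4}}{h^{2}} \cdot \frac{K}{an} = K.
\]
Summing over the ranges $2^{j} \le 1+|t| < 2^{j+1}$ yields
\[
\E \Big[ \sup_{t \in \cI_{n}} \frac{W_{n}(t)^{2}}{(1+|t|)^{2}} \Big] \lesssim \sum_{j \ge 0} \frac{2^{j+1}}{4^{j}} = 4.
\]
Since $M_{n}(0)=0$, it now follows from (\ref{eq: optimality}) and (\ref{eq: expansion}) that $\kappa \hat{t}^{\,2} \le O_{\Prob}(1)(1+|\hat{t}|)$. Hence $\hat{t}=O_{\Prob}(1)$.

\underline{Step 3} (The random walk).
Put $k=2n/a$, so that $k \to \infty$ and $a^{2}/(2nh)=(2k)^{-1/2}$. The definition of $S$ gives
\[
W_{n}(t) = \frac{1}{\sqrt{2k}} \sum_{i=1}^{n} w^{T}X_{i} \{ \chi_{i}(t)-\chi_{i}(0) \}, \quad \chi_{i}(t) = I(-h < U_{i}-\tau_{x}-t/a \le h).
\]
Fix $K>0$. For large $n$ we have $[-K,K] \subset \cI_{n}$ and $K<ah$, because $ah=(nh^{5})^{1/3} \to \infty$. The two intervals $(\tau_{x} \pm h-K/a,\, \tau_{x} \pm h+K/a]$ are then disjoint subsets of $(0,1)$. Call $i$ \emph{active} if $U_{i}$ lies in one of them, and in that case write
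\[
U_{i} = \tau_{x}+\eta_{i}h+V_{i}/a, \quad \eta_{i} \in \{ -1,1 \}, \ V_{i} \in (-K,K].
\]
For $t \in [-K,K]$, the difference $\chi_{i}(t)-\chi_{i}(-K)$ equals $\eta_{i}I(V_{i} \le t)$ if $i$ is active, and is zero otherwise.

Condition on the set of active indices and on their times $V_{i}$, which are almost surely distinct. The $U_{i}$ are uniform and independent of the regressors. Hence, conditionally, the $\eta_{i}$ are independent fair signs, independent of the $X_{i}$, and the $X_{i}$ are still i.i.d.\ copies of $X$. List the active jumps $\eta_{i}w^{T}X_{i}$ in increasing order of $V_{i}$, and continue the list with independent copies on an enlarged probability space. The result is an i.i.d.\ sequence whose law does not depend on $n$, with mean zero and variance $\E[(w^{T}X)^{2}]=2\sigma_{x}^{2}$.

Let $\Gamma$ be its interpolated partial sum process, let $B_{n}(u)=(2k)^{-1/2}\Gamma(ku)$, and let $N(t)$ be the number of active $i$ with $V_{i} \le t$. We have the exact identity
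\[
W_{n}(t) = B_{n}(N(t)/k) - B_{n}(N(0)/k), \quad |t| \le K.
\]
The count $N(t)$ is binomial with mean $k(t+K)$. Thus $N(t)/k \to t+K$ in probability by Chebyshev's inequality, and the convergence is uniform on $[-K,K]$ because $N$ is monotone. By Donsker's theorem, $B_{n} \stackrel{d}{\to} \sigma_{x}B$ in $C[0,2K+1]$. In particular $B_{n}$ is tight in that space, so replacing $N(t)/k$ by $t+K$ changes $B_{n}$ by $o_{\Prob}(1)$ uniformly in $t$. Setting $\tilde{M}_{n}(t)=B_{n}(t+K)-B_{n}(K)-v_{x}t^{2}$, we conclude from (\ref{eq: expansion}) that
\begin{equation}
\sup_{|t| \le K} |M_{n}(t)-\tilde{M}_{n}(t)| = o_{\Prob}(1) \quad \text{and} \quad \tilde{M}_{n} \stackrel{d}{\to} M \ \text{ in } C[-K,K],
\label{eq: local limit}
\end{equation}
where $M(t)=\sigma_{x}B(t)-v_{x}t^{2}$. Here we used that $B(\cdot+K)-B(K)$ has the same law as $B$.

\underline{Step 4} (Conclusion).
Let $\theta=(\sigma_{x}/v_{x})^{2/3}$. By Brownian scaling, the process $M(\theta t)$ has the law of $v_{x}\theta^{2}\{ B(t)-t^{2} \}$. So $M$ has an almost surely unique maximizer $t^{*}$, distributed as $\theta Z$.

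Let $A \subset \R$ be closed and nonempty, and let $K$ be so large that $A_{K}=A \cap [-K,K]$ is nonempty. On the event $\hat{t} \in A_{K}$, (\ref{eq: optimality}) and (\ref{eq: local limit}) give $\max_{A_{K}}\tilde{M}_{n} \ge \max_{[-K,K]}\tilde{M}_{n}-o_{\Prob}(1)$. Both maxima are continuous functionals on $C[-K,K]$, and so the portmanteau theorem yields
\[
\limsup_{n \to \infty} \Prob(\hat{t} \in A_{K}) \le \Prob \Big( \max_{A_{K}}M \ge \max_{[-K,K]}M \Big) \le \Prob(t^{*} \in A)+\Prob(|t^{*}|>K).
\]
Letting $K \to \infty$ and using Step 2, we get $\limsup_{n}\Prob(\hat{t} \in A) \le \Prob(t^{*} \in A)$. This proves (\ref{eq: first}).

By Lemma \ref{lem: increments} and (\ref{eq: remainder}), $\sup_{\cT}|\hat{Q}_{x}-Q_{x}| = O_{\Prob}(n^{-1/2}) = o_{\Prob}(1/a)$. Hence
\[
a\{ \hat{m}(x)-m(x) \} = a\{ Q_{x}(\tau_{x}+\hat{t}/a)-Q_{x}(\tau_{x}) \}+o_{\Prob}(1) = s_{x}(\tau_{x})\hat{t}+o_{\Prob}(1),
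\]
which proves (\ref{eq: second}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem: Bahadur}]
Put $r=n^{-5/8}$ and $\delta=n^{-1/3}$. For a function $g$ of $(Y,X)$, let $\Prob_{n}g$ be its sample mean and $Pg$ its expectation. Define
\[
\phi_{b}=XI(Y \le X^{T}b) \quad \text{and} \quad \nu(b)=(\Prob_{n}-P)\phi_{b}, \quad b \in \R^{d}.
\]

\underline{Step 1} (A grid).
We show that
\begin{equation}
\sup_{\tau \in \cT,\, \| u \| \le \delta} \| \nu(\beta(\tau)+u)-\nu(\beta(\tau)) \| = o_{\Prob}(r).
\label{eq: oscillation}
\end{equation}
Whenever $\| b-p \| \le \gamma$, we have
\[
\| \phi_{b}-\phi_{p} \| \le H_{p,\gamma} := \| X \| I(|Y-X^{T}p| \le \gamma \| X \|).
\]
Moreover, $PH_{p,\gamma}^{j} \le 2C\gamma\,\E[\| X \|^{j+1}] \lesssim \gamma$ for $j=1,2$, because $f \le C$.

All points $\beta(\tau)+u$ in (\ref{eq: oscillation}) lie in a fixed ball. Choose a grid of $O(n^{d})$ points that comes within $1/n$ of every point of this ball. Let $\mathcal{G}$ consist of the functions $H_{p,1/n}$ and the coordinates of $\phi_{p}-\phi_{q}$, where $p,q$ are grid points with $\| p-q \| \le 3\delta$. Then $\mathcal{G}$ has $O(n^{2d})$ members, each satisfying $|g| \le \| X \|$ and $Pg^{2} \lesssim \delta$. Put $D=\max_{g \in \mathcal{G}}|(\Prob_{n}-P)g|$. If $b$ is within $1/n$ of a grid point $p$, then
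\[
\| \nu(b)-\nu(p) \| \le (\Prob_{n}+P)H_{p,1/n} \le D+O(1/n).
\]
Moving both arguments in (\ref{eq: oscillation}) to the grid, we see that the supremum there is at most $(\sqrt{d}+2)D+O(1/n)$.

To bound $D$, let $\bar{g}=gI(\| X \| \le n^{1/3})$. Then $|Pg-P\bar{g}| \le n^{-2/3}\E[\| X \|^{3}]$. Also $\Prob_{n}g=\Prob_{n}\bar{g}$ for all $g \in \mathcal{G}$, except on an event of probability at most $n\Prob(\| X \|^{3}>n) \to 0$. Bernstein's inequality with $y=n^{-2/3}\log^{2}n$ gives
\[
\Prob \Big( \max_{g \in \mathcal{G}}|(\Prob_{n}-P)\bar{g}|>y \Big) \lesssim n^{2d}\exp \Big( -\frac{\log^{4}n}{O(1)+2\log^{2}n} \Big) \to 0.
\]
Thus $D=O_{\Prob}(n^{-2/3}\log^{2}n)=o_{\Prob}(r)$, and (\ref{eq: oscillation}) follows.

\underline{Step 2} (Convexity).
Since $\tau-I(y \le 0)$ is a subgradient of $\rho_{\tau}$ at every $y$, the vector
\[
\Psi_{\tau}(b)=\Prob_{n}\phi_{b}-\tau\Prob_{n}X
\]
is a subgradient of $L_{\tau}$ at every $b$. Note that $\Psi_{\tau}(\beta(\tau))=-S(\tau)$. As $P\phi_{b}=\E[XF(X^{T}b \mid X)]$ and $|f^{(1)}| \le C$, Taylor's formula gives
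\[
\| P\phi_{\beta(\tau)+u}-P\phi_{\beta(\tau)}-J(\tau)u \| \le C\| u \|^{2}\E[\| X \|^{3}].
\]
Together with (\ref{eq: oscillation}) and $\delta^{2}=o(r)$, this shows that
\begin{equation}
\Psi_{\tau}(\beta(\tau)+u) = J(\tau)u-S(\tau)+o_{\Prob}(r) \quad \text{uniformly in } \tau \in \cT,\ \| u \| \le \delta.
\label{eq: linear}
\end{equation}

Let $\tilde{\beta}(\tau)=\beta(\tau)+J(\tau)^{-1}S(\tau)$. By Lemma \ref{lem: increments}, $\sup_{\cT}\| J^{-1}S \|+r \le \delta$ with probability tending to one. We may then take $u=J(\tau)^{-1}S(\tau)+re$ in (\ref{eq: linear}), where $e$ is any unit vector. So, with probability tending to one, for all $\tau \in \cT$ and all unit vectors $e$,
\[
e^{T}\Psi_{\tau}(\tilde{\beta}(\tau)+re) \ge r\,e^{T}J(\tau)e-\lambda r/2 > 0.
\]
On this event, the subgradient inequality gives, for every $r'>r$,
\[
L_{\tau}(\tilde{\beta}(\tau)+r'e)-L_{\tau}(\tilde{\beta}(\tau)+re) \ge (r'-r)\,e^{T}\Psi_{\tau}(\tilde{\beta}(\tau)+re) > 0.
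\]
Hence no point at distance greater than $r$ from $\tilde{\beta}(\tau)$ minimizes $L_{\tau}$, which is the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACF}
J.~Angrist, V.~Chernozhukov, and I.~Fern\'andez-Val.
\newblock Quantile regression under misspecification, with an application to the U.S. wage structure.
\newblock {\em Econometrica}, 74(2):539--563, 2006.

\bibitem{Bahadur}
R.R. Bahadur.
\newblock A note on quantiles in large samples.
\newblock {\em Annals of Mathematical Statistics}, 37(3):577--580, 1966.

\bibitem{Billingsley}
P.~Billingsley.
\newblock {\em Convergence of Probability Measures}.
\newblock Wiley, 1968.

\bibitem{Chernoff}
H.~Chernoff.
\newblock Estimation of the mode.
\newblock {\em Annals of the Institute of Statistical Mathematics}, 16(1):31--41, 1964.

\bibitem{CCK}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato.
\newblock Gaussian approximation of suprema of empirical processes.
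\newblock {\em Annals of Statistics}, 42(4):1564--1597, 2014.

\bibitem{GJ}
C.~Gutenbrunner and J.~Jure\v{c}kov\'a.
\newblock Regression rank scores and regression quantiles.
\newblock {\em Annals of Statistics}, 20(1):305--330, 1992.

\bibitem{HP}
N.L. Hjort and D.~Pollard.
\newblock Asymptotics for minimisers of convex processes.
\newblock Preprint, 1993. arXiv:1107.3806.

\bibitem{Jureckova}
J.~Jure\v{c}kov\'a.
\newblock Asymptotic relations of $M$-estimates and $R$-estimates in linear regression model.
\newblock {\em Annals of Statistics}, 5(3):464--472, 1977.

\bibitem{KP}
J.~Kim and D.~Pollard.
\newblock Cube root asymptotics.
\newblock {\em Annals of Statistics}, 18(1):191--219, 1990.

\bibitem{KB}
R.~Koenker and G.~Bassett.
\newblock Regression quantiles.
\newblock {\em Econometrica}, 46(1):33--50, 1978.

\bibitem{KoP}
R.~Koenker and S.~Portnoy.
\newblock $L$-estimation for linear models.
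\newblock {\em Journal of the American Statistical Association}, 82(399):851--857, 1987.

\bibitem{OKH}
H.~Ota, K.~Kato, and S.~Hara.
\newblock Quantile regression approach to conditional mode estimation.
\newblock {\em Electronic Journal of Statistics}, 13(2):3120--3160, 2019. arXiv:1811.05379.

\bibitem{Portnoy}
S.~Portnoy.
\newblock Nearly root-$n$ approximation for regression quantile processes.
\newblock {\em Annals of Statistics}, 40(3):1714--1736, 2012.

\bibitem{SO}
M.H. Seo and T.~Otsu.
\newblock Local M-estimation with discontinuous criterion for dependent and limited observations.
\newblock {\em Annals of Statistics}, 46(1):344--369, 2018.

\bibitem{SW}
G.R. Shorack and J.A. Wellner.
\newblock {\em Empirical Processes with Applications to Statistics}.
\newblock Wiley, 1986.

\bibitem{vdVW}
A.W. van~der Vaart and J.A. Wellner.
\newblock {\em Weak Convergence and Empirical Processes: With Applications to Statistics}.
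\newblock Springer, 1996.

\bibitem{Venter}
J.H. Venter.
\newblock On estimation of the mode.
\newblock {\em Annals of Mathematical Statistics}, 38(5):1446--1455, 1967.

\bibitem{ZKR}
T.~Zhang, K.~Kato, and D.~Ruppert.
\newblock Bootstrap inference for quantile-based modal regression.
\newblock {\em Journal of the American Statistical Association}, 118(541):122--134, 2023. arXiv:2006.00952.

\end{thebibliography}

\end{document}
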